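# Rate-Optimal Online Learning for Dynamic Assortment Selection with Hidden Customer-Specific Position Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shoppers do not all look at a page in the same way. We study dynamic assortment selection with positioning when each customer has a private vector of position effects, drawn from an arbitrary unknown distribution. Demand is then a nonparametric mixture of multinomial logit models, and policies that fit one common vector can incur linear regret. We propose the home-and-audit elimination (HAE) policy. With $N$ products, $K$ positions and $T$ customers, its regret is $K^{O(1)}\sqrt{NT\log T}+(K\log T)^{O(K)}\sqrt T$. For every fixed $K$, arbitrary hidden heterogeneity therefore leaves the optimal $\tilde O(\sqrt{NT})$ rate intact. We also prove that a term of order $(\log T)^{\Omega(K)}\sqrt T$ is unavoidable. The cost of an unknown distribution is thus exponential in $K$, but it is added to the cost of learning the catalog and does not multiply it. When the distribution is known, a second policy has regret $O(\sqrt{NT\log(NT)})$ plus a term logarithmic in $T$. Its leading term has no dependence on $K$ or on the distribution.

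**Keywords:** dynamic assortment optimization • position bias • mixed logit • demand inversion • regret analysis

## 1. Introduction

An online seller decides which products to show and where to show them, usually before knowing how attractive they are. Luo, Sun and Liu (2026) formalized this task as dynamic assortment selection with positioning (DAP). In their multinomial logit (MNL) model, product $i$ in position $k$ has attraction $v_i\theta_k$. Their TLR-UCB policy has regret $\tilde O(\sqrt{KNT})$ when $\theta$ is known. Chen, Dai, Lyu and Zhou (2026) improved this to $\tilde O(\sqrt{NT})$ and obtained $\tilde O(\sqrt{KNT})$ for unknown $\theta$.

These results give every customer the same position effects. In practice one customer reads only the first row, another scrolls to the end, and a third skips the top banner. The seller sees the purchase but not the pattern of attention behind it. Such differences change substitution, because two products compete only when the same customers notice both.

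We therefore let each customer draw a hidden vector $\theta$ from an unknown distribution $F$ on $[0,1]^K$, with no restriction on $F$. We call this the *heterogeneous DAP problem*. Existing estimators rely on the odds of a product against the no-purchase option being independent of the rest of the display. That property now fails. The only earlier guarantee we know for this model treats each display as a separate arm and gives regret $\tilde O(N^{K/2}\sqrt T)$.

Our main result (Theorem 1) reduces the dependence on the catalog from $N^{K/2}$ to $\sqrt N$. Three ideas drive it.

1. **Linearity through inverse demand.** Choice probabilities depend nonlinearly on the pair $(v,F)$. However, a candidate $F$ assigns each displayed product an *implied attraction*, namely the value needed to explain the true demand. A correct $F$ implies the same value in every display. This requirement is linear in the inverse demand function and does not involve $v$.

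2. **A dimension that is free of $N$.** After a short initialization, the inverse demand functions of all plausible distributions lie close to one linear space. Its dimension is $(K\log T)^{O(K)}$, however small some position effects may be.

3. **Two levels of measurement.** Each product is measured at ordinary accuracy in one near-optimal *home* display. Remaining disagreements are settled by much more accurate *audits*. The number of audits is bounded in terms of the dimension above, so their high cost is never paid once per product.

Theorem 2 shows that the exponential dependence on $K$ is necessary. Theorem 3 shows that it comes entirely from not knowing $F$: for every known $F$, the leading term of the regret is $O(\sqrt{NT\log(NT)})$.

### 1.1. Related Work

**1.1.1. Learning with Common Position Effects.** Without positions, the minimax regret is $\tilde\Theta(\sqrt{NT})$ (Agrawal et al. 2019, Chen and Wang 2018). Grant and Leslie (2023) treated position effects with equal revenues, obtaining $\tilde O(\sqrt{NT})$ for known effects and $\tilde O(K^2\sqrt{NT})$ for unknown effects. Chen et al. (2026) also allow a separate attraction for every product–position pair. In all these models, demand follows a single MNL.

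**1.1.2. Heterogeneous Attention.** Gallego et al. (2020) and Aouad and Segev (2021) optimize displays for customers who consider a random prefix of the positions, with all parameters known. Chen, Li and Yang (2020) learn attention spans in a cascade model and measure regret against an approximation algorithm. Our benchmark is the optimal display, and attention need not form a prefix.

**1.1.3. Sources of the Techniques.** Inverting market shares is due to Berry (1994) and Berry, Levinsohn and Pakes (1995). Berry and Haile (2014) and Compiani (2022) treat inverse demand as a nonparametric unknown. Our count of audits uses the determinant argument behind eluder dimension and bilinear classes (Russo and Van Roy 2013, Du et al. 2021). Section 5 uses the Laplacian structure of logit models (Shah et al. 2016) and a design in the spirit of Kiefer and Wolfowitz (1960). Our contributions are the use of demand inversion to control exploration, the separation of homes from audits, and the variance bound in Lemma 3.

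## 2. Problem Formulation

There are $N$ products, $K\le N$ positions and $T\ge2$ periods. Product $i$ has a known revenue $r_i\in[0,1]$ and an unknown attraction $v_i\in[0,1]$. A *display* is a vector $a\in(\{0\}\cup[N])^K$ whose nonzero entries are distinct, where $a_k=0$ means that position $k$ is empty. Put $v_0=r_0=0$ and $v_a=(v_{a_1},\dots,v_{a_K})$.

In each period the seller offers a display $a$. The customer independently draws a hidden $\theta\sim F$ and chooses by the MNL model with attractions $\theta_kv_{a_k}$. The seller observes the product bought, or that nothing was bought. Define

$$
W(x)=1+\theta^\top x,\qquad f_F(x)_k=\mathbb E\left[\frac{\theta_kx_k}{W(x)}\right],\qquad \tau_k=\mathbb E\,\theta_k .
$$

Under an *instance* $h=(v,F)$, the purchase probabilities and the expected revenue are

$$
p^h(a)=f_F(v_a),\qquad R^h(a)=\sum_k r_{a_k}p^h_k(a).
$$

A star denotes the true instance. The regret is

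$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_aR^*(a)-R^*(a^{(t)})\Big),
$$

where $a^{(t)}$ is the display in period $t$.

A point mass $F$ gives the model of Luo et al. (2026). Distributions on $\{0,1\}^K$ give arbitrary random consideration sets of positions. A uniformly permuted vector gives the random positioning that Luo et al. attach to assortment-only algorithms.

Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $L=\log(2KT^2)$.

### 2.1. Linear Regret for Homogeneous Policies

**Definition 1.** A display is *homogeneous-optimal* if it maximizes revenue for some strictly positive attractions and some deterministic, strictly positive position effects.

After its initialization, TLR-UCB offers only displays of this kind. Better parameter estimates cannot repair the following failure.

**Lemma 1.** *There is an instance with $N=K=3$ and two customer types in which every homogeneous-optimal display is suboptimal. Any policy that offers such displays in a constant fraction of periods has linear regret on it.*

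All proofs are in the appendices.

## 3. Proposed Policy

Dividing $v$ by $\max_iv_i$ and multiplying $\theta$ by the same number leaves demand unchanged. If $v=0$, we may instead take $v=\mathbf 1$ and $\theta=0$. In the design and analysis of HAE we therefore consider only instances with $\max_iv_i=1$.

A *query* $(a,n)$ offers display $a$ for $n$ consecutive periods and records the purchase frequencies $\hat p$. The confidence set $\mathcal V$ consists of all instances $h$ satisfying

$$
\Big|\sqrt{p^h_k(a)}-\sqrt{\hat p_k}\Big|\le\sqrt{L/n}\quad\text{for every completed query }(a,n)\text{ and every }k. \tag{1}
$$

It is updated after each query.

Set $\rho=2^{-28}K^{-9}$ and $Q=(3K/\rho)^K$. Let $d$ be the least positive integer such that

$$
2^d\ge 2^{K+18}K^2TM,\qquad\text{where } M=QKd^K. \tag{2}
$$

Taking logarithms shows that $d=O(KL)$. Hence $M\le(KL)^{CK}$.

### 3.1. HAE: Algorithm Outline

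**Algorithm 1 (HAE)**

1. Run Algorithm 2 to obtain the retained positions and their weights $\hat\tau_k$. Let $\mathcal A$ be the set of displays that use only retained positions.
2. For $\varepsilon=1/2,1/4,\dots$, set $n=\lceil2^{22}K^7L/\varepsilon^2\rceil$ and run the following phase.
   - **Homes.** For each product $i$ appearing in $\mathcal A$, choose a display $b^i\in\mathcal A$ and a position $l_i$ with $b^i_{l_i}=i$, so that $\hat\tau_{l_i}$ is as large as possible. Query $(b^i,n)$.
   - **Audits.** While some $a\in\mathcal A$ and $h,h'\in\mathcal V$ satisfy $|R^h(a)-R^{h'}(a)|>\varepsilon$, query $a$ and the homes of all its products, each for $256M^2n$ periods.
   - **Elimination.** Choose any $h\in\mathcal V$. Remove every $a$ with $R^h(a)<\max_{b\in\mathcal A}R^h(b)-2\varepsilon$.

The policy stops at period $T$. If only one display remains, it is offered until then. If $\mathcal V$ becomes empty, the policy continues arbitrarily.

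### 3.2. HAE: Initialization

The initialization groups products of similar attraction and estimates each mean position effect up to a constant factor. A *singleton* $(i,k)$ is the display that shows only product $i$, in position $k$.

**Algorithm 2 (Initialization)**

1. For $m=1,2,4,\dots$, query each singleton $(i,k)$ for $m$ periods and call its purchase frequency $\hat s_{ik}$. Stop once $\hat s:=\max_{i,k}\hat s_{ik}\ge L/(\rho^2m)$. Let $k^\circ$ be a position attaining this maximum.
2. Put product $i$ in bucket $\lfloor\hat s_{ik^\circ}/(\rho\hat s)\rfloor$. From each bucket choose $K$ *representatives*, or all its products if it has fewer.
3. Query every display consisting of representatives for $\lceil L\sqrt T/\rho^2\rceil$ periods. There are at most $Q$ such displays.
4. Let $\hat\tau_k$ be the largest purchase frequency in step 3 among singletons in position $k$. Retain position $k$ if $\hat\tau_k\ge T^{-1/2}$.

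## 4. Theory

### 4.1. Regret Upper Bound

We assume nothing beyond the bounds on $r$, $v$ and $\theta$ in Section 2. In particular, $F$ need not be smooth, finitely supported or identifiable.

**Theorem 1.** *For every $r,v\in[0,1]^N$ and every distribution $F$ on $[0,1]^K$, HAE satisfies*

$$
\mathrm{Reg}(T)\le CK^{7/2}\sqrt{NTL}+(KL)^{CK}\sqrt T+CK^{20}NL .
$$

Because regret is at most $T$, the last term can be replaced by $CK^{10}\sqrt{NTL}$. For fixed $K$, the proof gives

$$
\mathrm{Reg}(T)=O\Big(\sqrt{NT\log T}+(\log T)^{2K+1/2}\sqrt T\Big).
$$

Let $\mathcal E$ be the event that the true instance always belongs to $\mathcal V$. We first record what the initialization achieves.

**Lemma 2.** *We have $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E$, Algorithm 2 incurs regret at most $16NK^2L/\rho^2+Q\lceil L\sqrt T/\rho^2\rceil$, and after it ends every $h=(v,F)\in\mathcal V$ satisfies the following.*

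*(i) If products $i$ and $j$ share a bucket, then $|v_i-v_j|\le56\rho$.*

*(ii) Retained positions have $\hat\tau_k/2\le\tau_k\le4\hat\tau_k$. The others have $\tau_k\le4/\sqrt T$.*

*(iii) For every display $b$ of representatives and every retained $k$, $|p^h_k(b)-p^*_k(b)|\le8\rho\hat\tau_k$.*

In the rest of the analysis of HAE, displays and vectors are indexed by the retained positions, of which there are at most $K$. The proof of Theorem 1 rests on two properties.

- **Linear representation.** Prediction errors are comparable to errors in implied attractions, which are nearly linear in an $M$-dimensional parameter.
- **Few audits.** A phase needs fewer than $M^2$ audits, whatever the size of the catalog.

**4.1.1. Linear Representation.** The vector $X^h(a)$ below lists the attractions with which the distribution in $h$ would reproduce the true demand for display $a$.

**Proposition 1.** *On $\mathcal E$, for every $h=(v,F)$ that survives the initialization and every display $a$, there is a vector $X^h(a)\ge0$ with $f_F(X^h(a))=p^*(a)$. It vanishes at empty positions, and the following hold.*

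*(a) Stability:*

$$
\frac1{12K^2}\sum_k\hat\tau_k\big|X^h_k(a)-v_{a_k}\big|\le\|p^h(a)-p^*(a)\|_1\le8\sum_k\hat\tau_k\big|X^h_k(a)-v_{a_k}\big|.
$$

*(b) Linearity: there are vectors $w^h\in[-2,2]^M$, independent of $(a,k)$, and $\phi(a,k)\in[-1,1]^M$, independent of $h$, such that*

$$
\big|X^h_k(a)-\langle w^h,\phi(a,k)\rangle\big|\le K2^{K+1-d}.
$$

The features $\phi$ depend on the true demand, which the seller does not know. They are used only in the analysis.

**4.1.2. Few Audits.** Suppose an instance fits all homes but mispredicts another display. It must then imply two different attractions for the same product. An audit forces this particular difference to be small for every instance that survives. The differences are nearly linear functionals on $\mathbb R^M$, so this cannot happen often.

**Proposition 2.** *On $\mathcal E$, every phase with $\varepsilon\ge T^{-1/2}$ has fewer than $M^2$ audits.*

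### 4.2. Regret Lower Bound

**Theorem 2.** *Let $3\le K\le N/4$.*

*(a) Every policy has regret at least $c\min\{\sqrt{NT},T\}$ on some instance, even if $F$ is known.*

*(b) Let $m$ be an integer with $2\le m\le\min\{N/K,\;c\log T/(K\log K)\}$. Every policy has regret at least $c\,m^{K/2-1}\sqrt T$ on some instance, even if $v$ is known.*

Part (a) is the bound of Chen and Wang (2018), and part (b) is new. For fixed $K$, large $T$ and $\log T\le N\le T$, Theorems 1 and 2 place the minimax regret between constant multiples of

$$
\sqrt{NT}+(\log T)^{K/2-1}\sqrt T\qquad\text{and}\qquad\sqrt{NT\log T}+(\log T)^{2K+1/2}\sqrt T .
$$

Part (b) also rules out any bound $\mathrm{poly}(N,K,\log T)\sqrt T$ that holds for all $F$.

**Remark 1 (What Is Not Settled).** We do not determine the exact power of $\log T$, or whether the first term of Theorem 1 needs a factor depending on $K$. Our results are statistical. Both policies search over all displays, their constants are large, and we make no claim of computational efficiency.

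## 5. Extension to a Known Distribution of Position Effects

A seller may know $F$ from earlier use of the same page, even though each customer's $\theta$ remains hidden. We show that the leading term then matches the classical MNL bandit. In this section $v\in[0,1]^N$ is not normalized, and vectors are indexed by products.

### 5.1. Learning Attractions Through Contrasts

Put $w=(K+1)^{-5/2}/50$ and $\delta=Kw$. Fix $\bar v\in(0,1]^N$ and let

$$
\mathcal B=\{v\ge0:\ \bar v_i-w\le v_i\le\bar v_i\text{ for all }i\}.
$$

For a display $a$, let $t_i=\theta_k$ if $a_k=i$, and $t_i=0$ if product $i$ is absent. Let $P(a;v)$ be the vector of product purchase probabilities. Define

$$
q_0=\frac1{1+t^\top\bar v},\qquad q_i=t_i\bar v_iq_0,\qquad q=(q_i)_{i\ge1},\qquad c_{ij}(a)=\mathbb E\,q_iq_j\quad(0\le i<j),
$$

$$
D_a=\mathrm{diag}(\mathbb E\,q),\qquad H_a=D_a-\mathbb E\,qq^\top,\qquad U_a=\delta D_a+\mathbb E\,(3\delta q+wt)q^\top .
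$$

The matrix $H_a$ is the derivative of demand in the log attractions. The matrix $U_a$ will bound the linearization error.

Let $\pi$ be a distribution with full support on a set $\mathcal A$ of displays. Write $D,H,U,c_{ij}$ and $P(\pi;v)$ for averages over $a\sim\pi$. Products with $D_{ii}=0$ have no effect on any display in $\mathcal A$, and we delete their coordinates. The matrix $H$ is then invertible. With unit vectors $e_i$ and $e_0=0$, set

$$
z_{ij}=H^{-1}(e_i-e_j),\qquad\sigma_{ij}^2=z_{ij}^\top Dz_{ij}.
$$

When types are hidden, the noise in a single direction can exceed the curvature of demand by a factor of order $K$. The next lemma shows that on average the excess is at most a factor of two.

**Lemma 3.** $\sum_{i<j}c_{ij}\sigma_{ij}^2=\mathrm{tr}(H^{-1}D)\le2N$.

A fixed-point argument turns this average bound into a bound for every display.

**Proposition 3.** *For every $\mathcal A$ there is a full-support distribution $\pi$, depending only on $(\mathcal A,F,\bar v)$, with the following property. If $v,v'\in\mathcal B$ satisfy*

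$$
|z_{ij}^\top(P(\pi;v)-P(\pi;v'))|\le\eta\,\sigma_{ij}\qquad\text{for all }0\le i<j,
$$

*then $\|P(a;v)-P(a;v')\|_1\le6\eta\sqrt N$ for every $a\in\mathcal A$.*

### 5.2. CDE Algorithm

Let $\tau=\max_k\tau_k$. If $\tau=0$ there is no regret, so assume $\tau>0$.

**Algorithm 3 (Contrast-Design Elimination, CDE)**

1. Show each product alone, in a position attaining $\tau$, for $\lceil256L/(\tau w^2)\rceil$ periods. Let $\bar v_i$ be the larger of $w$ and the largest $v_i\in[0,1]$ compatible with (1). Let $\mathcal A$ contain all displays.
2. For $\varepsilon=1/2,1/4,\dots$, set $m=\lceil1152N/\varepsilon^2\rceil$ and run the following phase.
   - Take $\pi$ from Proposition 3. Offer independent draws from $\pi$ in $\lceil16\log(NT)\rceil$ groups of $m$ periods.
   - Let $Y$ be the indicator vector of a period's purchase. Let $\hat\mu_{ij}$ be the median of the group means of $z_{ij}^\top Y$.
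   - Choose $\hat v\in\mathcal B$ with $|z_{ij}^\top P(\pi;\hat v)-\hat\mu_{ij}|\le\sigma_{ij}\sqrt{8/m}$ for all $i<j$.
   - Eliminate as in Algorithm 1, using $h=(\hat v,F)$.

If a required choice does not exist, the policy continues arbitrarily.

### 5.3. Regret of the CDE Policy

**Theorem 3.** *For every known $F$ on $[0,1]^K$ and every $r,v\in[0,1]^N$, CDE satisfies*

$$
\mathrm{Reg}(T)\le C\sqrt{NT\log(NT)}+CK^6N\log(NT).
$$

By Theorem 2(a), the leading term is optimal in the worst case over $F$, up to the factor $\sqrt{\log(NT)}$.

## Appendix A. Proofs for Sections 2 and 4

### A.1. Proof of Lemma 1

Take $v=(1,0.1,1)$ and $r=(1,0.4,0.3)$. Let $\theta=(1,1,0)$ with probability $2/3$, and $\theta=(0,0,1)$ otherwise. The revenue from a customer depends on the set of products seen:

| Products seen | $\{1\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{3\}$ | $\{2\}$ |
|---|---|---|---|---|---|---|
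| Revenue | $1/2$ | $52/105$ | $13/30$ | $17/105$ | $3/20$ | $2/55$ |

If the first type does not see product 1, total revenue is below $0.28$. Otherwise it is at most $\frac23\cdot\frac12+\frac13\cdot\frac3{20}>0.38$, with equality exactly when the two types see $\{1\}$ and $\{3\}$. Every optimal display thus shows products 1 and 3 and leaves one position empty.

Suppose such a display were optimal in a homogeneous model, with revenue $R$. Then $r_3\ge R$, since otherwise removing product 3 would raise revenue. Hence $r_2>R$, and adding product 2 raises revenue. This is a contradiction. There are finitely many displays, so all homogeneous-optimal displays are suboptimal by a fixed margin. ∎

### A.2. Proof of Lemma 2

For the mean $\hat p$ of $n$ independent Bernoulli$(p)$ variables, Chernoff's bound and the inequality $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$ give

$$
\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{L/n}\big)\le2e^{-L}.
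$$

Each query is fixed when it starts, and at most $T$ queries start. A union bound gives $\mathbb P(\mathcal E)\ge1-1/T$. Assume $\mathcal E$ from now on.

The purchase probability of a singleton is $s_{ik}=\mathbb E[\theta_kv_i/(1+\theta_kv_i)]$. It lies between $\tau_kv_i/(1+v_i)$ and $\tau_k$, and its derivative in $v_i$ is at least $\tau_k/4$.

*Regret.* Let $s^*=\max_{i,k}s^*_{ik}$. Every display earns at most $Ks^*$, so we may assume $s^*>0$. By (1), step 1 stops as soon as $m\ge4L/(\rho^2s^*)$, if not earlier. It therefore lasts at most $16NKL/(\rho^2s^*)$ periods and costs at most $16NK^2L/\rho^2$. Step 3 costs at most its length.

*(i)* When step 1 stops, $\sqrt{L/m}\le\rho\sqrt{\hat s}$. Hence every $h\in\mathcal V$ has $|s_{ik}-\hat s_{ik}|\le3\rho\hat s$, and in particular $\tau_{k^\circ}\ge\hat s/2$. Two products in one bucket satisfy

$$
|s_{ik^\circ}-s_{jk^\circ}|\le7\rho\hat s\le14\rho\tau_{k^\circ}.
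$$

The derivative bound gives (i).

*(ii)* Some product has attraction one, so by (i) some representative has attraction at least $1/2$. The largest $s_{ik}$ among representatives therefore lies in $[\tau_k/3,\tau_k]$. By (1), its square root is within $\rho T^{-1/4}$ of $\sqrt{\hat\tau_k}$. Both claims follow, because $(1-\rho)^2\ge1/2$ and $3(1+\rho)^2\le4$.

*(iii)* Both probabilities are at most $4\hat\tau_k$, and their square roots differ by at most $2\rho\sqrt{\hat\tau_k}$. ∎

### A.3. Proof of Proposition 1

Fix $h=(v,F)$. Write $f=f_F$ and $\|p\|_*=\max_k|p_k|/\hat\tau_k$.

**Step 1: the derivative is invertible.** Fix a real vector $x^\circ$ with entries in $[0,1]$. At $x^\circ$, put $g_k=\mathbb E[\theta_k/W]$ and $B_{kj}=\mathbb E[\theta_k\theta_j/W^2]$. Since $1\le W\le K+1$,

$$
g_k\ge\frac{\hat\tau_k}{2(K+1)},\qquad B_{kj}\le g_k,\qquad\sum_jB_{kj}x_j^\circ\le\frac K{K+1}\,g_k .
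$$

For a complex vector $y$, let $z=Df(x^\circ)y$ and $u_k=\sum_jB_{kj}y_j/g_k$. Then $y_k=z_k/g_k+x_k^\circ u_k$. Substituting this into the definition of $u$ gives

$$
\|u\|_\infty\le K\max_j\frac{|z_j|}{g_j}+\frac K{K+1}\|u\|_\infty .
$$

It follows that $\|y\|_\infty\le2(K+1)(1+K+K^2)\|z\|_*\le16K^3\|z\|_*$. So $Df(x^\circ)$ is invertible, and its inverse has norm at most $16K^3$.

**Step 2: a holomorphic local inverse.** On the complex ball $\|x-x^\circ\|_\infty\le1/(2K)$, we have $|W|\ge1/2$ and $|x_k|\le3/2$. Also

$$
D^2f_k(x)[y,y']=\mathbb E\left[-\frac{\theta_k(y_k\,\theta^\top y'+y'_k\,\theta^\top y)}{W^2}+\frac{2\theta_kx_k(\theta^\top y)(\theta^\top y')}{W^3}\right].
$$

With $\tau_k\le4\hat\tau_k$, this gives $\|D^2f(x)[y,y']\|_*\le128K^2\|y\|_\infty\|y'\|_\infty$.

Set $\delta_0=2^{-12}K^{-5}$ and $\delta_1=2^{-17}K^{-8}$, and suppose $\|p-f(x^\circ)\|_*<\delta_1$. The map

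$$
x\mapsto x-Df(x^\circ)^{-1}\big(f(x)-p\big)
$$

is a $1/2$-contraction on $\|x-x^\circ\|_\infty\le\delta_0$, and it moves $x^\circ$ by at most $\delta_0/2$. It thus has a fixed point $\Psi(p)$ in that ball, and $f(\Psi(p))=p$.

The iterates started from $x^\circ$ are holomorphic in $p$, are real for real $p$, and converge uniformly. So $\Psi$ is holomorphic, is real at real arguments, and has coordinates bounded by 2.

**Step 3: definition of $X^h$.** For each display $a$, fix a display $\bar a$ of representatives with the same empty positions and the same bucket in every occupied position. This is possible because $a$ contains at most $K$ products from any bucket. Let $\Psi^h_{\bar a}$ be the inverse from Step 2 at $x^\circ=v_{\bar a}$.

By Lemma 2(iii), $\|p^h(\bar a)-p^*(\bar a)\|_*\le8\rho<\delta_1/2$. The domain of $\Psi^h_{\bar a}$ therefore contains the closed ball of radius $\delta_1/2$ around $p^*(\bar a)$.

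On the real unit cube, $\|Df(x)y\|_*\le8K\|y\|_\infty$. Applying this bound and Lemma 2(i) to the true instance gives

$$
\|p^*(a)-p^*(\bar a)\|_*\le448K\rho\le\delta_1/4. \tag{3}
$$

We may thus define $X^h(a)=\Psi^h_{\bar a}(p^*(a))$. This real vector $X$ satisfies $1/2\le W(X)\le K+2$ and $X_k\,\mathbb E[\theta_k/W(X)]=p^*_k(a)$. Hence it is nonnegative and vanishes at empty positions.

**Step 4: proof of (a).** Put $y=X-v_a$, $W=W(X)$ and $W'=W(v_a)$. Then

$$
f_k(X)-f_k(v_a)=\mathbb E\left[\frac{\theta_k}{W'}\right]y_k-\mathbb E\left[\frac{\theta_kX_k\,\theta^\top y}{WW'}\right].
$$

The absolute values of the first terms sum to $S=\sum_k\mathbb E[\theta_k/W']\,|y_k|$. Because $\sum_k\theta_kX_k=W-1$, those of the second terms sum to at most $S-\sum_k\mathbb E[\theta_k/(WW')]\,|y_k|$. Therefore

$$
\frac{\sum_k\tau_k|y_k|}{(K+1)(K+2)}\le\|f(X)-f(v_a)\|_1\le2\sum_k\tau_k|y_k|.
$$

Lemma 2(ii) and $(K+1)(K+2)\le6K^2$ give (a).

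**Step 5: proof of (b).** Expand each coordinate of $\Psi^h_{\bar a}$ in the variables

$$
\zeta_j=\frac{2\,(p_j-p_j^*(\bar a))}{\delta_1\hat\tau_j}.
$$

The coefficients are real, and Cauchy's estimate bounds them by 2. By (3), $|\zeta_j|\le1/2$ at $p=p^*(a)$. Dropping all monomials in which some exponent is at least $d$ therefore causes an error of at most $K2^{K+1-d}$.

Let $w^h$ list the remaining coefficients, with one block for each pair of a display of representatives and a position. There are at most $QKd^K=M$ of them, and we pad with zeros. Let $\phi(a,k)$ contain the corresponding monomials, evaluated at $p^*(a)$, in block $(\bar a,k)$ and zeros elsewhere. These vectors satisfy (b). ∎

### A.4. Proof of Proposition 2

Let $\alpha=\varepsilon/(64K)$. After a query $(b,n')$, condition (1) and the Cauchy–Schwarz inequality give $\|p^h(b)-p^*(b)\|_1\le4\sqrt{KL/n'}$ for every $h\in\mathcal V$. By Proposition 1(a) and the choice of $n$,

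$$
\hat\tau_l\,\big|X^h_l(b)-v^h_{b_l}\big|\le2\alpha\sqrt{n/n'}\qquad\text{for every }l. \tag{4}
$$

Suppose that $M^2$ audits start in the phase. Consider audit $s$, triggered by display $a$. One of its two instances, say $h_s$, misses $R^*(a)$ by more than $\varepsilon/2$. By Proposition 1(a), some occupied position $k$, holding a product $i$, satisfies

$$
\hat\tau_k\big|X^{h_s}_k(a)-v_i^{h_s}\big|>4\alpha .
$$

For this display and position, define

$$
G_s(h)=\hat\tau_k\big(X^h_k(a)-X^h_{l_i}(b^i)\big),\qquad\psi_s=\hat\tau_k\big(\phi(a,k)-\phi(b^i,l_i)\big).
$$

The home of $i$ was chosen so that $\hat\tau_k\le\hat\tau_{l_i}$. Applying (4) to the home query gives $|G_s(h_s)|>2\alpha$.

For $t>s$, the instance $h_t$ survives the queries of both $a$ and $b^i$ in audit $s$. Applying (4) to these two queries gives $|G_s(h_t)|\le\alpha/(4M)$.

By Proposition 1(b), (2) and $\varepsilon\ge T^{-1/2}$, the quantity $G_s(h)$ is within $K2^{K+2-d}\le\alpha/(4M)$ of $\langle w^h,\psi_s\rangle$. Writing $w_t=w^{h_t}$, we obtain

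$$
|\langle w_t,\psi_t\rangle|\ge\alpha,\qquad|\langle w_t,\psi_s\rangle|\le\frac\alpha{2M}\quad(s<t),\qquad\|w_t\|_2^2,\ \|\psi_t\|_2^2\le4M .
$$

Let $\lambda=\alpha^2/(8M)$ and $V_t=\lambda I+\sum_{s<t}\psi_s\psi_s^\top$. For $t\le M^2$,

$$
w_t^\top V_tw_t\le\alpha^2/2+\alpha^2/4\le\alpha^2 .
$$

The Cauchy–Schwarz inequality then gives $\psi_t^\top V_t^{-1}\psi_t\ge1$, so $\det V_{t+1}\ge2\det V_t$. On the other hand, bounding the determinant by the trace gives $\det V_{M^2+1}\le(\lambda+4M^2)^M$. Consequently

$$
M\le\log_2\big(1+32M^3/\alpha^2\big)\le\log_2\big(1+2^{17}K^2TM^3\big)\le3d,
$$

where the last step uses (2). This contradicts $M=QKd^K>3d$. ∎

### A.5. Proof of Theorem 1

The complement of $\mathcal E$ contributes at most one to the regret, so assume $\mathcal E$.

Emptying a position can only increase the purchase probabilities of the other products. By Lemma 2(ii), using only retained positions therefore loses at most $4K/\sqrt T$ per period.

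When the audits of a phase end, every $h\in\mathcal V$ predicts all revenues on $\mathcal A$ to within $\varepsilon$. Elimination thus keeps the best display in $\mathcal A$, and every survivor is within $4\varepsilon$ of it. It follows that all displays offered in the phase with accuracy $\varepsilon$ are within $8\varepsilon$ of that best display.

By Proposition 2, this phase lasts at most

$$
Nn+M^2(K+1)\cdot256M^2n\le\Lambda/\varepsilon^2,\qquad\text{where }\Lambda=CK^7L(N+KM^4).
$$

For $\varepsilon<T^{-1/2}$ the bound $\Lambda/\varepsilon^2$ holds trivially.

The phases with $\varepsilon\ge\sqrt{\Lambda/T}$ cost at most $\sum8\Lambda/\varepsilon\le16\sqrt{\Lambda T}$ in total. The remaining phases cost at most $8\sqrt{\Lambda T}$. The sum is at most

$$
CK^{7/2}\sqrt{NTL}+CK^4M^2\sqrt{TL}.
$$

Adding $4K\sqrt T$ and the cost in Lemma 2 proves the theorem. ∎

### A.6. Proof of Theorem 2

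Chen and Wang (2018) prove that, for the MNL bandit with capacity $K\le N/4$, every policy has worst-case regret at least $c\min\{\sqrt{NT},T\}$. Their instances have unit revenues and attractions at most $2/K$. Taking $F$ to be the point mass at $\mathbf 1$ gives (a).

For (b), put $n=K-2$ and

$$
\mathcal Y=\{\ell/(2m):\ell\in[m]\}^n,\qquad J=|\mathcal Y|=m^n .
$$

The hypothesis on $m$ says that $K^{Km}\le T^c$. By taking $c$ small, we may assume that $T$ exceeds any given absolute constant and that $J,Km\le T^{1/10}$.

**Step 1: an instance with $J$ tied patterns.** Let $R_0=31/64$, and call $v_i(r_i-R_0)$ the *score* of product $i$.

- Products 1 and 2 have attraction one and scores $3/8$ and $2/8$.
- For each $\ell\in[m]$ there are $n$ *test products* with attraction $1-\ell/(2m)$ and score $1/8$.
- All other products have attraction and revenue zero.

These revenues lie in $[0,1]$, and $N\ge Km\ge nm+2$ products suffice.

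A customer draws $u$ uniformly from $\mathcal Y$. With $\gamma=\sum_ju_j/(8n)\le1/16$, the position effects are

$$
\theta_1=\tfrac78+\gamma,\qquad\theta_2=\tfrac58-2\gamma,\qquad\theta_{j+2}=\frac{u_j}{8n}\quad(j\in[n]).
$$

They sum to $3/2$, so $W\le5/2$. For each $u$, the revenue minus $R_0$ equals

$$
\frac{\sum_k\theta_k\,\mathrm{score}(a_k)-R_0}{W}.
$$

Call a display *regular* if it has products 1 and 2 in positions 1 and 2 and test products everywhere else. Its *pattern* is the $y\in\mathcal Y$ with $v_{a_{j+2}}=1-y_j$. Since $(3\theta_1+2\theta_2+\gamma)/8=R_0$, every regular display earns exactly $R_0$.

For other displays, write

$$
8\,\mathrm{score}(i)=\mathbb 1\{v_i>0\}+\mathbb 1\{i\in\{1,2\}\}+\mathbb 1\{i=1\}.
$$

A regular display maximizes the $\theta$-weighted sum of each of the three indicators. An irregular display falls short in one of these sums by at least $1/(16nm)$. Its revenue is therefore at most $R_0-1/(320Km)$.

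**Step 2: raising a single pattern.** On a regular display, $W=5/2-u^\top y/(8n)$. Let $A$ be the symmetric $J\times J$ matrix with entries

$$
A_{yu}=\frac1W=\frac25\sum_{j\ge0}\Big(\frac{u^\top y}{20n}\Big)^j .
$$

Expanding the powers writes $A$ as a sum of the positive semidefinite matrices $(y^\beta u^\beta)_{y,u}$, with coefficients at least $\frac25(20n)^{-|\beta|}$. Keeping only $\beta\in\{0,\dots,m-1\}^n$ gives

$$
A\succeq\tfrac25(20n)^{-nm}(VV^\top)^{\otimes n},
$$

where $V$ is the $m\times m$ Vandermonde matrix on the nodes $\ell/(2m)$.

The columns of $V^{-1}$ are the coefficient vectors of the Lagrange polynomials. The $\ell$th has $\ell_1$ norm at most

$$
\frac{(3/2)^{m-1}(2m)^{m-1}}{(\ell-1)!\,(m-\ell)!}\le(6e)^m .
$$

Thus $\|V^{-1}\|_2\le24^m$ and $\|A^{-1}\|_2\le K^{CKm}$.

Fix $y^*\in\mathcal Y$. Set $\Delta=\sqrt{J/T}/20$ and $\mu=J\Delta A^{-1}e_{y^*}$. For small enough $c$,

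$$
\|\mu\|_\infty\le K^{CKm}/\sqrt T\le T^{-2/5}.
$$

Define the alternative distribution for $y^*$ by adding $\mu_u$ to $\theta_1$ and subtracting it from $\theta_2$. It is still supported on $[0,1]^K$.

On a regular display this change leaves $W$ intact. It moves purchase probability $J^{-1}(A\mu)_y=\Delta\mathbb 1\{y=y^*\}$ from product 2 to product 1. Pattern $y^*$ gains revenue $\Delta/8$, and all other patterns have unchanged feedback. Both products originally have purchase probability at least $1/5$, so the one-period Kullback–Leibler divergence at pattern $y^*$ is at most $20\Delta^2$.

On an irregular display, every outcome probability changes by a factor $1+O(T^{-2/5})$, because $\theta_1,\theta_2\ge1/2$. The divergence is then at most $CT^{-4/5}$, and the revenue remains at most $R_0$.

**Step 3: change of measure.** Suppose the expected number of irregular periods under the base instance is at least $T^{3/4}$. Then the regret on that instance is at least $T^{3/4}/(320Km)\ge c\sqrt{JT}$.

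Otherwise, choose a pattern $y^*$ that is offered at most $T/J$ times in expectation under the base instance. By the chain rule, the divergence between the laws of the history under the base instance and the alternative is at most

$$
20\Delta^2T/J+CT^{-1/20}\le1/8 .
$$

By Pinsker's inequality, under the alternative the policy offers pattern $y^*$ at most $T/J+T/4\le3T/4$ times in expectation. Each other period loses at least $\Delta/8$. The regret is therefore at least $\Delta T/32=\sqrt{JT}/640$. Since $\sqrt J=m^{K/2-1}$, this proves (b). ∎

## Appendix B. Proofs for Section 5

Absolute values and the relation $\le$ apply entrywise to vectors and matrices.

### B.1. Proof of Lemma 3

Since $q_0+\sum_iq_i=1$,

$$
H_a=\sum_{0\le i<j}c_{ij}(a)(e_i-e_j)(e_i-e_j)^\top . \tag{5}
$$

Let $G=\mathrm{diag}(c_{0i})$. Because $q_0\ge1/(K+1)$, we have $H\succeq G\succeq D/(K+1)\succ0$. Averaging (5) also gives

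$$
\sum_{i<j}c_{ij}\sigma_{ij}^2=\mathrm{tr}(HH^{-1}DH^{-1})=\mathrm{tr}(H^{-1}D).
$$

The matrix $A=D-H$ is an average of matrices $qq^\top$, so it is positive semidefinite. Since $t_i\bar v_i\le1$, we have $q_i\le q_0$ and hence $A_{ii}\le G_{ii}$. Therefore

$$
\mathrm{tr}(H^{-1}D)\le N+\mathrm{tr}(H^{-1}A)\le N+\mathrm{tr}(G^{-1}A)\le2N. \qquad∎
$$

### B.2. Proof of Proposition 3

**Step 1: linearization.** Put $x_i=(v_i-v_i')/\bar v_i$. For a fixed display and a fixed $\theta$, let

$$
q'_i=\frac{t_iv'_i}{1+t^\top v'},\qquad\beta=\frac{1+t^\top\bar v}{1+t^\top v}\in[1,1+\delta].
$$

The purchase probabilities of product $i$ under $v$ and $v'$ differ by exactly $\beta(q_ix_i-q_i'\,q^\top x)$. Moreover,

$$
q_i-wt_i\le\beta q'_i\le(1+3\delta)q_i .
$$

Averaging over $\theta$ gives

$$
P(a;v)-P(a;v')=H_ax+u_a,\qquad|u_a|\le U_a|x|. \tag{6}
$$

Since $\sum_it_i\le K$, we also have $\mathbf 1^\top U_a\le5\delta\,\mathbf 1^\top D_a$.

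**Step 2: a width for each display.** Fix any full-support $\pi$. The matrix $I-D^{-1}H$ is nonnegative, with row sums at most $K/(K+1)$. Its Neumann series and the symmetry of $H$ show that

$$
H^{-1}\ge0,\qquad\mathbf 1^\top DH^{-1}\le(K+1)\mathbf 1^\top .
$$

Thus $\Gamma=H^{-1}U$ is nonnegative and satisfies

$$
\mathbf 1^\top D\Gamma\le5\delta(K+1)\,\mathbf 1^\top D\le\tfrac12\mathbf 1^\top D .
$$

Let $\sigma=(\sigma_{0i})_i$ and $s=\sum_{j\ge0}\Gamma^j\sigma=(I-\Gamma)^{-1}\sigma$. Using the Cauchy–Schwarz inequality, $D_{ii}\le(K+1)c_{0i}$ and Lemma 3,

$$
\mathbf 1^\top Ds\le2\cdot\mathbf 1^\top D\sigma\le2\sqrt{2(K+1)N}. \tag{7}
$$

Let $u=\sum_a\pi_au_a$ and $\xi=x+H^{-1}u$, with $\xi_0=0$. By (6), the hypothesis of the proposition says that $|\xi_i-\xi_j|\le\eta\sigma_{ij}$. In particular $|x|\le\eta\sigma+\Gamma|x|$, and iterating gives $|x|\le\eta s$.

Now write $H_ax+u_a=H_a\xi-H_aH^{-1}u+u_a$. Equation (5) and the bound $\|H_ay\|_1\le2\cdot\mathbf 1^\top D_a|y|$ give

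$$
\|P(a;v)-P(a;v')\|_1\le\eta\,\omega(a,\pi),
$$

where

$$
\omega(a,\pi)=2\sum_{i<j}c_{ij}(a)\sigma_{ij}+2\cdot\mathbf 1^\top D_a\Gamma s+\mathbf 1^\top U_as .
$$

Since $\sum_{i<j}c_{ij}\le1/2$, Lemma 3 and (7) yield

$$
\sum_a\pi_a\,\omega(a,\pi)\le2\sqrt N+30\,\delta(K+1)\sqrt{2(K+1)N}\le3\sqrt N. \tag{8}
$$

**Step 3: choice of the design.** We use the following case of the minimax inequality of Fan (1972). Let $\varphi(\nu',\nu)$ be continuous on the product of a simplex with itself, linear in $\nu'$, and zero when $\nu'=\nu$. Then some $\nu$ satisfies $\varphi(\nu',\nu)\le0$ for all $\nu'$.

For a distribution $\nu$ on $\mathcal A$, let $\pi(\nu)$ be the average of $\nu$ and the uniform distribution. The function $\omega(a,\pi(\nu))$ is continuous in $\nu$. Apply Fan's inequality to

$$
\varphi(\nu',\nu)=\sum_a(\nu'_a-\nu_a)\,\omega(a,\pi(\nu)).
$$

For the resulting $\nu$ and $\pi=\pi(\nu)$, we have $\nu\le2\pi$. So (8) gives

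$$
\max_a\omega(a,\pi)\le\sum_a\nu_a\,\omega(a,\pi)\le6\sqrt N. \qquad∎
$$

### B.3. Proof of Theorem 3

With probability at least $1-1/T$, the true attractions satisfy (1) in step 1. The singleton purchase probability is at most $\tau$ and has derivative at least $\tau/4$. Two attractions compatible with the same query therefore differ by at most $w$, so $v^*\in\mathcal B$. Every display earns at most $K\tau$. Step 1 thus costs at most $CNKL/w^2\le CK^6NL$.

Consider one phase and condition on the past. The variables $z_{ij}^\top Y$ are independent across periods, with mean $z_{ij}^\top P(\pi;v^*)$. Their second moment is at most $2\sigma_{ij}^2$, because $P_i(\pi;v^*)\le(1+\delta)D_{ii}$.

By Chebyshev's inequality, a group mean errs by more than $\sigma_{ij}\sqrt{8/m}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $(NT)^{-2}$. There are at most $N^2$ pairs and $T$ phases. Outside a further event of probability $1/T$, the vector $v^*$ is therefore a feasible choice of $\hat v$ in every phase.

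Proposition 3 with $\eta=2\sqrt{8/m}$ now shows that $\hat v$ predicts every revenue on $\mathcal A$ to within $12\sqrt{8N/m}\le\varepsilon$. A phase lasts at most $CN\log(NT)/\varepsilon^2$ periods. The elimination argument of Appendix A.5, with $\Lambda=CN\log(NT)$, completes the proof. ∎

## References

Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019) MNL-bandit: A dynamic learning approach to assortment selection. *Oper. Res.* 67(5):1453–1485.

Aouad A, Segev D (2021) Display optimization for vertically differentiated locations under multinomial logit preferences. *Management Sci.* 67(6):3519–3550.

Berry ST (1994) Estimating discrete-choice models of product differentiation. *RAND J. Econom.* 25(2):242–262.

Berry ST, Haile PA (2014) Identification in differentiated products markets using market level data. *Econometrica* 82(5):1749–1797.

Berry S, Levinsohn J, Pakes A (1995) Automobile prices in market equilibrium. *Econometrica* 63(4):841–890.

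Chen N, Li A, Yang S (2020) Revenue maximization and learning in product ranking. arXiv:2012.03800.

Chen X, Dai S, Lyu J, Zhou Y (2026) Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238.

Chen X, Wang Y (2018) A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Oper. Res. Lett.* 46(5):534–537.

Compiani G (2022) Market counterfactuals and the specification of multiproduct demand: A nonparametric approach. *Quant. Econom.* 13(2):545–591.

Du SS, Kakade SM, Lee JD, Lovett S, Mahajan G, Sun W, Wang R (2021) Bilinear classes: A structural framework for provable generalization in RL. *Proc. 38th Internat. Conf. Machine Learn.*

Fan K (1972) A minimax inequality and applications. Shisha O, ed. *Inequalities III* (Academic Press, New York), 103–113.

Gallego G, Li A, Truong VA, Wang X (2020) Approximation algorithms for product framing and pricing. *Oper. Res.* 68(1):134–160.

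Grant JA, Leslie DS (2023) Learning to rank under multinomial logit choice. *J. Machine Learn. Res.* 24:1–49.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canadian J. Math.* 12:363–366.

Luo Y, Sun WW, Liu Y (2026) Rate-optimal online learning for dynamic assortment selection with positioning. *Oper. Res.* 74(1):224–242.

Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *Adv. Neural Inform. Processing Systems* 26.

Shah NB, Balakrishnan S, Bradley J, Parekh A, Ramchandran K, Wainwright MJ (2016) Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *J. Machine Learn. Res.* 17(58):1–47.
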